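# Overfitting Thresholds and Optimal Rates for Multiple Passes SGM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long the stochastic gradient method can be run on a fixed sample before it stops being consistent, when the loss is convex and Lipschitz and the model is linear in a feature map. Lin, Camoriano and Rosasco proved consistency when the sum $S$ of the step-sizes is $o(m)$, where $m$ is the sample size. We show that this condition is not necessary, and we find the exact one for the hinge and logistic losses. It is $S=O(m)$ for arbitrary bounded features, $S=o(m^{2-p})$ when the covariance eigenvalues decay like $j^{-1/p}$, and $S=O(m^2)$ in finite dimension. The same analysis gives capacity dependent rates without smoothness, clipping or variance conditions. For the hinge loss, no estimator with values in the model can improve on these rates.

## 1 Introduction

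The stochastic gradient method (SGM) is commonly run for many passes over the training set, with no penalty and no constraint. Overfitting is then prevented only by the step-sizes and the stopping time, so it is important to know how much freedom one has in choosing them.

Lin, Camoriano and Rosasco [11] studied this mechanism for convex Lipschitz losses and linearly parameterized functions. In their analysis, the sum $S$ of the step-sizes acts as the inverse of a Tikhonov parameter. Their convergence theorem has two hypotheses. Condition (B) is the usual requirement for SGM to minimize the empirical risk. Condition (A) requires $S/m\to0$, and it is the one that rules out overfitting. The ratio $S/m$ also governs the stability bounds in [4, 6] and the bounds for linear models in [1].

Here we ask the converse question. *Is Condition (A) necessary? If not, at what value of $S$ does overfitting begin?*

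There are two natural guesses. One is that (A) is sharp. The other is that overfitting begins when the effective dimension at scale $1/S$ reaches $m$. For eigenvalues of order $j^{-1/p}$ this would mean $S\approx m^{1/p}$, and in finite dimension it would mean never.

Both guesses are wrong: the threshold is $m^{2-p}$. At one end of this scale, $S$ may be any fixed multiple of $m$, whatever the kernel and the distribution. At the other end, SGM with the hinge or logistic loss can overfit a fixed distribution in the plane, and this is possible exactly when $S/m^2$ is unbounded.

The main tool is a uniform deviation inequality that exploits the non-negativity of the loss. For predictors of norm $R$ and bounded risk, it replaces the usual sample error $R/\sqrt m$ by $R^{1/(2-p)}/\sqrt m$. It also leads to rates faster than the rate $m^{-\beta/(\beta+1)}\log m$ proved in [11] for smooth losses, and we give a matching lower bound.

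Section 2 recalls the setting. Section 3 states the results and relates them to earlier work. All proofs are in the appendices.

**Notation.** We write $[m]=\{1,\dots,m\}$, $a_+=\max(a,0)$ and $a_-=(-a)_+$. The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the constants in the assumptions in force.

## 2 Learning with SGM

We use the setting of [11], with its constants rescaled to one.

**Learning Setting.** Let $\rho$ be a probability measure on $Z=X\times Y$, with $Y\subset\mathbb R$. Let $\Phi:X\to\mathcal F$ be a measurable map into a real separable Hilbert space. We call $(\rho,\Phi)$ a *problem*. Given a measurable loss $V$ and an i.i.d. sample $\mathbf z=(z_i)_{i\in[m]}$, write $P$ for integration against $\rho$ and $P_m$ for the sample average. Set
$$f_w(z)=V(y,\langle w,\Phi(x)\rangle),\qquad \mathcal E(w)=Pf_w,\qquad \mathcal E_{\mathbf z}(w)=P_mf_w,\qquad \mathcal E_*=\inf_{w\in\mathcal F}\mathcal E(w).$$
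The infimum need not be attained. The following assumption is in force throughout.

**Assumption 1.** For all $x$, $\|\Phi(x)\|\le1$. For all $y$, the function $V(y,\cdot)$ is non-negative, convex and $1$-Lipschitz, and $V(y,0)\le1$.

Our lower bounds concern $V(y,a)=\phi(ya)$ with $Y=\{\pm1\}$, where $\phi$ is the hinge loss $(1-a)_+$ or the logistic loss $\log(1+e^{-a})$.

The approximation error is
$$\mathcal D(\lambda)=\min_{w\in\mathcal F}\Big\{\mathcal E(w)+\frac\lambda2\|w\|^2\Big\}-\mathcal E_*,\qquad\lambda>0.$$
For every problem, $\mathcal D(\lambda)\to0$ as $\lambda\to0$.

**Stochastic Gradient Method.** Let $V'_-$ denote the left derivative of $V$ in its second argument.

**Algorithm 1.** Fix a stopping time $t$ and step-sizes $1\ge\eta_1\ge\dots\ge\eta_t>0$, all of which may depend on $m$. Starting from $w_1=0$, let
$$w_{k+1}=w_k-\eta_kV'_-(y_{j_k},\langle w_k,\Phi(x_{j_k})\rangle)\Phi(x_{j_k}),\qquad k\in[t],$$
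where the indices $J=(j_k)_k$ are independent and uniform on $[m]$. Define
$$S=\sum_{k=1}^t\eta_k,\qquad Q=\sum_{k=1}^t\eta_k^2,\qquad \overline w=\frac1S\sum_{k=1}^t\eta_kw_k .$$

We say that SGM is *consistent* on a problem if $\mathbb E\,\mathcal E(\overline w)\to\mathcal E_*$ as $m\to\infty$. The problem is fixed and does not change with $m$. Theorem 1 of [11] states that SGM is consistent on every problem if
$$\text{(A)}\quad \frac Sm\to0\qquad\text{and}\qquad\text{(B)}\quad\frac{1+Q}{S}\to0 .$$

## 3 Overfitting Thresholds for SGM

Subsection 3.1 characterizes consistency, and Subsection 3.2 gives finite sample bounds. Both depend on the spectrum of the covariance operator $\Sigma=P[\Phi\otimes\Phi]$, whose eigenvalues we denote by $\nu_1\ge\nu_2\ge\cdots$.

**Assumption 2.** The problem has *capacity* $p\in[0,1]$, in the following sense.

- For $p=1$, nothing is required.
- For $0<p<1$, there is a constant $c_p$ such that $\nu_j\le c_pj^{-1/p}$ for all $j$.
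- For $p=0$, the space $\mathcal F$ has finite dimension $d$.

### 3.1 Convergence

Our main result identifies the condition that should replace (A).

**Theorem 1.** *For $p\in[0,1]$, consider the condition*
$$(\mathrm A_p)\qquad\begin{cases}S=O(m)&\text{if }p=1,\\ S=o(m^{2-p})&\text{if }0<p<1,\\ S=O(m^2)&\text{if }p=0.\end{cases}$$

1. *If $(\mathrm A_p)$ and (B) hold, then SGM is consistent on every problem of capacity $p$, for every loss satisfying Assumption 1.*
2. *Let $V$ be the hinge or the logistic loss. If (B) holds and $(\mathrm A_p)$ fails, then SGM is inconsistent on some problem of capacity $p$. For $p=0$, one can take $\mathcal F=\mathbb R^2$ and have $\limsup_m\mathbb E\,\mathcal E(\overline w)=\infty$.*
3. *Let $V$ be the hinge loss. If (B) fails, then SGM is inconsistent on some problem with $\mathcal F=\mathbb R$.*

*In particular, for the hinge loss, SGM is consistent on all problems of capacity $p$ if and only if $(\mathrm A_p)$ and (B) hold.*

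Consider the constant step-size $1/\sqrt m$ used in [11]. Condition (A) allows $o(\sqrt m)$ passes. The true allowance is $O(\sqrt m)$ passes in general, $o(m^{3/2-p})$ passes under polynomial decay, and $O(m^{3/2})$ passes in finite dimension.

The same thresholds hold for explicit regularization.

**Corollary 1.** *Parts 1 and 2 of Theorem 1 hold for the minimizer of $\mathcal E_{\mathbf z}+\frac{\lambda_m}{2}\|\cdot\|^2$, with $S=1/\lambda_m$ and with (B) replaced by $\lambda_m\to0$.*

Thus the support vector machine without offset is consistent for every bounded kernel when its cost parameter $C=1/(m\lambda_m)$ is held fixed. No unbounded sequence of cost parameters with $\lambda_m\to0$ has this property.

### 3.2 Finite Sample Bounds

The next result describes how the excess risk grows as $S$ approaches the threshold.

**Theorem 2.** *Under Assumptions 1 and 2, for all $m$ and all step-sizes,*
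$$\mathbb E\,\mathcal E(\overline w)-\mathcal E_*\ \lesssim\ \Big(\frac{S}{m^{2-p}}\Big)^{\frac1{3-2p}}+\frac{S}{m^{2-p}}+\frac QS+\mathcal D\Big(\frac1S\Big).$$

The first two terms form the sample error, and the first dominates below the threshold. The last two are the computational and approximation errors of [11]. To derive rates we use the approximation assumption of that paper.

**Assumption 3.** For some $\beta\in(0,1]$ and $c_\beta>0$, we have $\mathcal D(\lambda)\le c_\beta\lambda^\beta$ for all $\lambda>0$.

**Corollary 2.** *Under Assumptions 1–3, let*
$$r=\frac{\beta(2-p)}{1+\beta(3-2p)},\qquad \eta_k=\frac1{\sqrt m},\qquad t=\big\lceil m^{\frac12+\frac r\beta}\big\rceil .$$
*Then $\mathbb E\,\mathcal E(\overline w)-\mathcal E_*\lesssim m^{-r}$.*

The exponent $r$ equals $\beta/(\beta+1)$ at $p=1$ and $2\beta/(3\beta+1)$ at $p=0$. It is strictly larger than $\beta/(\beta+1)$ whenever $p<1$ and $\beta<1$. It cannot be improved.

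**Theorem 3.** *Let $V$ be the hinge loss, $p\in[0,1]$, $\beta\in(0,1]$ and $m\ge1$. Let $\Phi$ be the identity on the unit ball of $\mathcal F=\ell_2$, or of $\mathcal F=\mathbb R$ if $p=0$. For every estimator $\hat w$ with values in $\mathcal F$, there is a distribution satisfying Assumptions 2 and 3, with $c_p=c_\beta=1$, such that*
$$\mathbb E\,\mathcal E(\hat w)-\mathcal E_*\ge m^{-r}/48 .$$

### 3.3 Discussion and Proof Sketch

Much of the work on multiple passes relies on stability, for smooth losses [6] or non-smooth ones [4]. These bounds contain the term $S/m$, so they do not give consistency once $S$ is of order $m$. Amir, Livni and Srebro [1] obtained the same term, up to logarithms, for batch gradient descent on non-smooth linear models. The case $p=1$ of Theorem 2 is the SGM counterpart of their result and follows from standard tools. The new content of that theorem is the range $p<1$. Necessary conditions on the step-sizes of online algorithms appear in [9], but there no example is reused and no condition like (A) arises.

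Capacity dependent rates for general losses are known for Tikhonov regularization [18] and for gradient descent [12, 14]. To our knowledge, the gains in this line of work rest on clipping the predictor or on a variance–expectation inequality. We use neither. For clipped support vector machines, the sample error is indeed governed by the effective dimension [18, Chapter 7]. Theorems 1 and 3 show that the linear predictor itself behaves differently. A related separation is known in logistic regression. There, Hazan, Koren and Levy [7] proved a lower bound of order $\sqrt{R/m}$ for linear predictors of norm $R$ in the plane, while improper estimators do much better [5].

We now sketch the proofs. The upper bounds rest on Lemma 3, which states that
$$\mathbb E\sup_{w}\big\{(1-\epsilon)\mathcal E(w)-(1+\epsilon)\mathcal E_{\mathbf z}(w)-\mu\|w\|^2\big\}\lesssim\frac{(\epsilon^2m)^{p-1}}{\mu m}.$$
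We approximate $f_w$ at a sequence of scales by $(f_{w+g}-\gamma)_+$, where $g$ is a random perturbation and $\gamma$ is a threshold. Because the loss is non-negative, the squared error of this approximation is at most of order $\gamma f_w$, up to a Gaussian tail. It can therefore be charged to the risk itself.

Several ingredients of this argument are borrowed. PAC-Bayesian chaining is due to Audibert and Bousquet [2]. Gaussian perturbations and log-determinant complexities appear in [8, 15], and offset processes in [10]. The use of sup-norm approximations to localize non-negative losses is in the spirit of [17].

The endpoints $p\in\{0,1\}$ need a further step, which improves the estimate $\|w_k\|^2=O(S)$ of [11] to $o(S)$ in expectation. For this we show that the training error cannot fall noticeably below $\mathcal E_*$. The argument uses a dual optimum, which exists even when no primal minimizer does, as in Telgarsky, Dudík and Schapire [19].

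The lower bounds use directions that are penalized only by examples missing from the sample, a device going back to [16]. Under capacity $p$ there can be about $m^p$ such examples, each of mass about $1/m$. A frequent example pushes the iterate by about $S/m$ in each of these directions. The resulting loss is $m^p\cdot m^{-1}\cdot S/m=S/m^{2-p}$.

We close with the limits of these results. Like Theorem 1 of [11], they concern the averaged iterate and the risk of the convex loss, not the misclassification error. Necessity is proved over a capacity class, so a particular kernel may tolerate later stopping. The necessity of (B) and Theorem 3 are proved only for the hinge loss.

# Appendices: Proofs

## A Basic Lemmas

The first lemma is classical; compare [11, Lemmas 1 and 2].

**Lemma 1.** *We have $\|w_k\|\le S$ for all $k\le t+1$. For every sample $\mathbf z$, every $u\in\mathcal F$ (possibly depending on $\mathbf z$) and every $0\le s\le t$,*
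$$\mathbb E_J\|w_{s+1}-u\|^2+2\sum_{k\le s}\eta_k\,\mathbb E_J[\mathcal E_{\mathbf z}(w_k)-\mathcal E_{\mathbf z}(u)]\le\|u\|^2+Q. \tag{1}$$
*Consequently,*
$$\mathbb E_J\,\mathcal E_{\mathbf z}(\overline w)\le\mathcal E_{\mathbf z}(u)+\frac{\|u\|^2+Q}{2S}. \tag{2}$$

*Proof.* Step $k$ has length at most $\eta_k$, which gives the first claim. By convexity,
$$\|w_{k+1}-u\|^2\le\|w_k-u\|^2+\eta_k^2+2\eta_k\big(f_u(z_{j_k})-f_{w_k}(z_{j_k})\big).$$
Taking expectations and summing gives (1). Jensen's inequality then gives (2). ∎

The second lemma turns a lower bound on the penalized training error into a bound on the iterates.

**Lemma 2.** *Suppose that numbers $e_k\ge0$ and $B\ge0$ satisfy*
$$\mathbb E\Big[\mathcal E_{\mathbf z}(w_k)+\frac{\|w_k\|^2}{8S}\Big]\ge\mathcal E_*+\frac{e_k}2-B,\qquad k\in[t].$$
*Let $A=4\mathcal D(1/S)+Q/S+2B$ and $M=\max_{k\le t+1}\mathbb E\|w_k\|^2$. Then $M\le4SA$ and $\sum_k\eta_ke_k\le2SA$.*

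*Proof.* Let $u$ attain the minimum defining $\mathcal D(1/S)$. Take expectations in (1), and use $\|w-u\|^2\ge\frac12\|w\|^2-\|u\|^2$. For $0\le s\le t$ this gives
$$\frac12\mathbb E\|w_{s+1}\|^2+\sum_{k\le s}\eta_ke_k\le2\|u\|^2+2S(\mathcal E(u)-\mathcal E_*)+Q+2SB+\frac M4\le SA+\frac M4 .$$
Maximizing over $s$ yields $M\le4SA$. The case $s=t$ then yields the second claim. ∎

## B Sample Errors

**Lemma 3.** *Under Assumptions 1 and 2, for all $\epsilon\in(0,1]$ and $\mu>0$,*
$$\mathbb E\sup_{w\in\mathcal F}\big\{(1-\epsilon)\mathcal E(w)-(1+\epsilon)\mathcal E_{\mathbf z}(w)-\mu\|w\|^2\big\}\le C_0\,\frac{(\epsilon^2m)^{p-1}}{\mu m},$$
*where $C_0$ depends only on $p$ and $c_p$, or on $d$.*

*Proof.* Suppose first that $p=1$, and let $\varsigma_i$ be independent random signs. We use symmetrization [3] and the contraction principle in the form of [13, Lemma 5]. The latter states that, for $1$-Lipschitz $\varphi_i$ and arbitrary $\psi$ and $a_i$, the quantity $\mathbb E\sup_w\{\psi(w)+\sum_i\varsigma_i\varphi_i(a_i(w))\}$ does not decrease when each $\varphi_i$ is replaced by the identity. The left-hand side of the lemma is therefore at most
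$$2\,\mathbb E\sup_w\Big\{\Big\langle w,\frac1m\sum_i\varsigma_i\Phi(x_i)\Big\rangle-\frac\mu2\|w\|^2\Big\}\le\frac1{\mu m}.$$

Now let $p<1$. By continuity in $w$ and monotone convergence, it suffices to take the supremum over the span of finitely many eigenvectors of $\Sigma$. Projecting $\Phi$ onto this span preserves the assumptions. So we may suppose that $\mathcal F$ is finite dimensional, provided that for $p>0$ no constant depends on its dimension.

Fix $\sigma,\delta>0$, to be chosen at the end, and put $n=\delta^2m$.

*Step 1: random approximations.* For each $k\in\mathbb Z$, Step 3 will specify a scale $\sigma_k>0$, a threshold $\gamma_k\ge0$ and an even function $\omega_k:\mathcal F\to[0,1]$. Let
$$\pi_k=N(0,\sigma_k^2I),\qquad b_k=-\log\int\omega_k\,d\pi_k .$$
Let $g_k$ be independent vectors with densities $e^{b_k}\omega_k$ with respect to $\pi_k$.

At the point $w+g$, the law of $w+g_k$ has density
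$$e^{b_k}\omega_k(g)\exp\Big(\frac{\|w\|^2+2\langle w,g\rangle}{2\sigma_k^2}\Big)$$
with respect to $\pi_k$. Since $\omega_k\le1$ and $g_k$ is centered, its relative entropy with respect to $\pi_k$ is at most
$$K_k(w)=\frac{\|w\|^2}{2\sigma_k^2}+b_k .$$

Define
$$F_{k,w}(z)=\mathbb E_g\,(f_{w+g_k}(z)-\gamma_k)_+,\qquad \tau_k(z)=\mathbb E_g\,(|\langle g_k,\Phi(x)\rangle|-\gamma_k)_+^2 .$$
Write $e=(|\langle g_k,\Phi(x)\rangle|-\gamma_k)_+$. Since the loss is non-negative and $1$-Lipschitz,
$$-e\le f_w-(f_{w+g_k}-\gamma_k)_+\le\min(f_w,2\gamma_k)+e .$$
Hence, at every point $z$,
$$\mathbb E_g\big(f_w-(f_{w+g_k}-\gamma_k)_+\big)^2\le D_{k,w}:=4\gamma_kf_w+2\tau_k. \tag{3}$$

*Step 2: one link of the chain.* Let $\ell_k=2^k\delta/\sigma$. For $v,v'\in\mathcal F$, set $h=(f_{v'}-\gamma_{k+1})_+-(f_v-\gamma_k)_+$ and
$$L(v,v')=m\ell_k(P-P_m)h-\frac{m\ell_k^2}2(P+P_m)h^2 .$$
The inequality $e^{a-a^2/2}\le1+a+a^2/2$ holds for all real $a$. Applying it to $a=-\ell_kh(z_i)$ and using independence gives $\mathbb E\,e^{L(v,v')}\le1$. By Fubini's theorem and Jensen's inequality, the variable
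$$\xi_k=\log\int e^L\,d(\pi_k\otimes\pi_{k+1})$$
satisfies $\mathbb E\,\xi_k\le0$.

The variational formula for relative entropy gives, for all $w$ simultaneously,
$$\mathbb E_gL(w+g_k,w+g_{k+1})\le K_k(w)+K_{k+1}(w)+\xi_k .$$
By (3), at this pair of points $\mathbb E_gh^2\le2(D_{k,w}+D_{k+1,w})$. Therefore
$$(P-P_m)(F_{k+1,w}-F_{k,w})\le\ell_k(P+P_m)(D_{k,w}+D_{k+1,w})+\frac{K_k(w)+K_{k+1}(w)+\xi_k}{m\ell_k}. \tag{4}$$

*Step 3: choice of the scales.* We will arrange that
$$\sum_k2^k\gamma_k\lesssim\sigma,\qquad\sum_k\frac{2^{-k}}{\sigma_k^{2}}\lesssim\frac1{\sigma^{2}},\qquad\sum_k2^{-k}b_k\lesssim n^p,\qquad\sum_k2^kP\tau_k\lesssim\sigma^2n^{p-1}. \tag{5}$$
For $k=-j<0$, take $\sigma_k=2^{2j/3}\sigma$ and $\gamma_k=2^{5j/6}\sigma$. The negative indices then contribute convergent geometric series to the first two sums.

Suppose $p=0$. For $k\ge0$ take $\sigma_k=\sigma$ and $\gamma_k=4^{-k}\sigma$. For all $k$, let $\omega_k(g)=\mathbf 1\{\|g\|\le\gamma_k\}$. Then $\tau_k=0$, and $b_k=-\log\Pr(\|N\|\le\gamma_k/\sigma_k)$ for a standard Gaussian vector $N$ in $\mathcal F$. Thus $b_k\lesssim1+k$ for $k\ge0$, and $b_{-j}\lesssim4^{-j}$ for $j\ge1$. This proves (5).

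Suppose $0<p<1$. For $k\ge0$ take $\sigma_k^2=2^{-k(1+p)/2}\sigma^2$ and $\gamma_k=0$. The first two bounds in (5) follow. For all $k$, let
$$\omega_k(g)=\exp\Big(-\frac{s_k\langle g,\Sigma g\rangle}{2\sigma_k^2}\Big),\qquad s_k=\begin{cases}2^kn,&k\ge0,\\4^{k/p}n,&k<0.\end{cases}$$
Then $g_k\sim N(0,\sigma_k^2(I+s_k\Sigma)^{-1})$, and
$$2b_k=\sum_i\log(1+s_k\nu_i)\le\int_0^\infty\log(1+c_ps_ka^{-1/p})\,da\lesssim s_k^p .$$
This gives the third bound in (5).

The variance $v(x)$ of $\langle g_k,\Phi(x)\rangle$ is at most $\sigma_k^2$, and
$$Pv=\sigma_k^2\sum_i\frac{\nu_i}{1+s_k\nu_i}\le\frac{2\sigma_k^2b_k}{s_k}\lesssim\sigma_k^2s_k^{p-1}.$$
A centered Gaussian variable $G$ of variance $v$ satisfies $\mathbb E(|G|-\gamma)_+^2\le ve^{-\gamma^2/(2v)}$. Hence
$$\frac{2^kP\tau_k}{\sigma^2n^{p-1}}\lesssim\begin{cases}2^{-k(1-p)/2},&k\ge0,\\ 2^{j/3}\,4^{j(1-p)/p}\exp(-2^{j/3}/2),&k=-j<0.\end{cases}$$
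Both sequences are summable, which gives the fourth bound.

*Step 4: summation.* Sum (4) over $-N\le k<N$, and use (5) together with $\mathbb E\,\xi_k\le0$. Since $\delta\sigma n^{p-1}=\sigma n^p/(\delta m)$, we obtain
$$\mathbb E\sup_w\Big\{(P-P_m)(F_{N,w}-F_{-N,w})-C_1\delta(P+P_m)f_w-\frac{C_2\|w\|^2}{\sigma\delta m}\Big\}\le\frac{C_3\sigma n^p}{\delta m}. \tag{6}$$
The constants $C_1,C_2,C_3$ do not depend on $N$, $\sigma$, $\delta$ or $m$.

Fix $w$ and let $N\to\infty$. In both cases of Step 3, uniformly in $z$,
$$|F_{N,w}-f_w|\le\gamma_N+\mathbb E|\langle g_N,\Phi(x)\rangle|\to0,\qquad 0\le F_{-N,w}\lesssim\mathbb E\big(1+\|w\|+\sigma_{-N}|G|-\gamma_{-N}\big)_+\to0,$$
where $G$ is now standard Gaussian. The suprema in (6) are bounded below uniformly in $N$, as one sees by taking $w=0$. By Fatou's lemma, (6) holds with $f_w$ in place of $F_{N,w}-F_{-N,w}$.

Finally, choose $\delta=\epsilon/C_1$ and $\sigma=C_2/(\mu\delta m)$. The right-hand side of (6) becomes $C_2C_3n^{p-1}/(\mu m)$, as required. ∎

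The endpoint cases of Theorem 1 also need a lower bound on the training error.

**Lemma 4.** *Fix a problem and a sequence $\mu_m>0$. Suppose that $\dim\mathcal F<\infty$ or that $\inf_mm\mu_m>0$. Then*
$$\zeta_m=\Big(\mathcal E_*-\inf_w\{\mathcal E_{\mathbf z}(w)+\mu_m\|w\|^2\}\Big)_+$$
*satisfies $\mathbb E\,\zeta_m\to0$.*

*Proof.* *Step 1: a dual optimum.* For measurable $\alpha:Z\to[-1,1]$, let
$$c_\alpha(z)=\inf_{a\in\mathbb R}\{V(y,a)-\alpha(z)a\}\in[-\infty,1].$$
This is concave and upper semicontinuous as a function of the value $\alpha(z)$. Therefore the set
$$\mathcal K=\{(s,P[\alpha\Phi]):\ \alpha\text{ as above},\ s\le Pc_\alpha\}\subset\mathbb R\times\mathcal F$$
is convex. It contains $(0,0)$ because $V\ge0$.

The set $\mathcal K$ is also closed. Indeed, suppose that points $(s_i,P[\alpha_i\Phi])$ of $\mathcal K$ converge to $(s,v)$. By weak compactness in $L^2(\rho)$ and Mazur's lemma, suitable convex combinations of the tails of $(\alpha_i)$ converge almost surely to some $\alpha$. Then $P[\alpha\Phi]=v$, and Fatou's lemma gives $Pc_\alpha\ge s$.

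We claim that $(\mathcal E_*,0)\in\mathcal K$. Otherwise there is a pair $(b,w)$ with
$$\sup_{(s,v)\in\mathcal K}\{bs+\langle w,v\rangle\}<b\,\mathcal E_* .$$
Since $(0,0)\in\mathcal K$ and $\mathcal E_*\ge0$, we have $b>0$, so we may take $b=1$. The choice $\alpha=V'_-(y,\langle w,\Phi(x)\rangle)$ then gives $\mathcal E(w)<\mathcal E_*$, which is impossible.

Let $\alpha$ realize the point $(\mathcal E_*,0)$, and put $c=c_\alpha$ and $\chi=\alpha\Phi$. Then $c$ is integrable, $\|\chi\|\le1$, and
$$f_w\ge c+\langle w,\chi\rangle\ \text{ for all }w,\qquad Pc\ge\mathcal E_*,\qquad P\chi=0 .$$

*Step 2: reweighting the sample.* For any weights $a_i\in[0,1]$, non-negativity gives $f_w(z_i)\ge a_if_w(z_i)$. Consequently,
$$\inf_w\{\mathcal E_{\mathbf z}(w)+\mu_m\|w\|^2\}\ge P_m[ac]-\frac{\|P_m[a\chi]\|^2}{4\mu_m}. \tag{7}$$

Fix $\delta>0$. Write $\chi=\chi'+\chi''$, where $\chi'$ is the projection onto finitely many eigenvectors of $P[\chi\otimes\chi]$ with positive eigenvalues, chosen so that $P\|\chi''\|^2\le\delta$. In finite dimension we take all such eigenvectors, so that $\chi''=0$ almost surely.

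With probability tending to one, the vector $\theta=(P_m[\chi'\otimes\chi'])^{-1}P_m\chi'$ is well defined in the span of these eigenvectors, and $\theta=O_P(m^{-1/2})$. When $\|\theta\|\le1$, take
$$a_i=\frac{1-\langle\theta,\chi'(z_i)\rangle}{1+\|\theta\|}\in[0,1].$$
Then $P_m[a\chi']=0$. Since $|a_i-1|\le2\|\theta\|$, we have $P_m[ac]\to Pc$ in probability. In finite dimension, (7) now shows that $\zeta_m\to0$ in probability. This suffices, because $0\le\zeta_m\le1$.

In general, $P[\chi''\otimes\chi']=0$, and so
$$\|P_m[a\chi'']\|\le\|P_m\chi''\|+\|P_m[\chi''\otimes\chi']\|\,\|\theta\|=\|P_m\chi''\|+o_P(m^{-1/2}).$$
By (7), $\zeta_m\le\|P_m\chi''\|^2/(2\mu_m)+o_P(1)$. Since $\mathbb E\|P_m\chi''\|^2\le\delta/m$ and $\zeta_m\le1$, we get
$$\limsup_m\mathbb E\,\zeta_m\le\frac{\delta}{2\inf_mm\mu_m}.$$
Letting $\delta\to0$ finishes the proof. ∎

## C Excess Errors for Weighted Averages

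*Proof of Theorem 2.* Let $\epsilon\le1/3$ and $e_k=\mathbb E\,\mathcal E(w_k)-\mathcal E_*$. Apply Lemma 3 at $w=w_k$ with $\mu=1/(8S)$, and divide by $1+\epsilon$. We have $\frac{1-\epsilon}{1+\epsilon}\ge\max(1-2\epsilon,\frac12)$ and $\mathcal E_*\le1$. So the hypothesis of Lemma 2 holds with
$$B=2\epsilon+8C_0\,\epsilon^{2p-2}\frac{S}{m^{2-p}} .$$
By convexity and Lemma 2,
$$\mathbb E\,\mathcal E(\overline w)-\mathcal E_*\le\frac1S\sum_k\eta_ke_k\le8\mathcal D(1/S)+\frac{2Q}S+4B .$$
The choice $\epsilon=\frac13\min\{1,(S/m^{2-p})^{1/(3-2p)}\}$ gives the result. ∎

*Proof of Theorem 1, part 1.* Condition (B) implies $Q/S\to0$ and $\mathcal D(1/S)\to0$. For $0<p<1$ the claim follows from Theorem 2.

Let $p\in\{0,1\}$, and suppose that $S\le Lm^{2-p}$ for all $m$. Lemma 4 applies with $\mu_m=1/(8S)$. Hence Lemma 2 applies with $e_k=0$ and $B=\mathbb E\,\zeta_m\to0$, and it gives
$$\mathbb E\|\overline w\|^2\le M=o(S).$$
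Moreover, (2) gives $\mathbb E\,\mathcal E_{\mathbf z}(\overline w)\le\mathcal E_*+\mathcal D(1/S)+Q/(2S)$. Now apply Lemma 3 with $\mu=K/S$, where $K$ and $\epsilon<1$ are fixed:
$$(1-\epsilon)\limsup_m\mathbb E\,\mathcal E(\overline w)\le(1+\epsilon)\mathcal E_*+\frac{C_0L\epsilon^{2p-2}}{K}.$$
Let $K\to\infty$, and then $\epsilon\to0$. ∎

## D Necessity of the Conditions

In all the constructions below, $\Phi$ is the identity on the unit ball of $\mathcal F$ and $y=1$. Thus $f_w=\phi(\langle w,x\rangle)$.

The hinge and logistic losses are both non-increasing and tend to zero at $+\infty$. Both satisfy $\phi(a)\ge-a$ and $\phi(1/2)>0.4$, and both have $\phi'\le-1/2$ on $(-\infty,0]$.

**Proposition 1.** *Let $(\pi_j)_{j\ge1}$ be positive numbers with sum one, and let $(e_j)$ be the standard basis of $\ell_2$. Let $\rho$ give mass $1/3$ to $x_0=\sum_j\pi_je_j$ and mass $2\pi_j/3$ to $-e_j$. Suppose that (B) holds and that*
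$$\limsup_m\ S\sum_{j:\,\pi_j\le1/m}\pi_j^2>0. \tag{8}$$
*Then SGM with the hinge or logistic loss is inconsistent on this problem.*

*Proof.* We show that consistency forces the training error to be at least $\mathcal E_*$ in the limit, whereas (8) forces it to be smaller.

*Step 1.* Let $(a_*,b)=(-1,\frac12)$ for the hinge loss, and $(a_*,b)=(-\log2,\frac13)$ for the logistic loss. In both cases $\phi'(a_*)=-2b$. Also, the function
$$h(a)=\phi(-a)-\phi(-a_*)-b(a-a_*)$$
is convex and non-negative, and it vanishes only at $a_*$.

Write $w^j=\langle w,e_j\rangle$. Bounding $\phi(\langle w,x_0\rangle)$ from below by the tangent at $a_*$ gives
$$\mathcal E(w)\ge\tfrac13\phi(a_*)+\tfrac23\phi(-a_*)+\tfrac23\sum_j\pi_jh(w^j).$$
Let $u_N=a_*\sum_{j\le N}e_j$. As $N\to\infty$, $\mathcal E(u_N)$ tends to $\frac13\phi(a_*)+\frac23\phi(-a_*)$, so this number is $\mathcal E_*$.

Suppose that SGM is consistent. Then $\mathbb E\sum_j\pi_jh(\overline w^j)\to0$, so each $\overline w^j$ tends to $a_*$ in probability. By Jensen's inequality, so does $\langle\overline w,x_0\rangle$. The empirical frequency of each atom tends to its mass, and all losses are non-negative. Fatou's lemma therefore gives
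$$\liminf_m\mathbb E\,\mathcal E_{\mathbf z}(\overline w)\ge\mathcal E_*. \tag{9}$$

*Step 2.* Let $I=\{j:\pi_j\le1/m\}$. By (8), there are $c\in(0,1]$ and a subsequence along which $S\sum_{j\in I}\pi_j^2\ge6c$. Let $U$ be the set of $j\in I$ such that $-e_j$ is absent from the sample, and let $v=\sum_{j\in U}\pi_je_j$.

Each $j\in I$ belongs to $U$ with probability at least $(1-\frac2{3m})^m\ge\frac13$. So the ratio $\|v\|^2/\sum_{j\in I}\pi_j^2$ lies in $[0,1]$ and has mean at least $1/3$. It is therefore at least $1/6$ with probability at least $1/5$. For large $m$ in the subsequence, the event
$$\Omega=\{S\|v\|^2\ge c,\text{ and }x_0\text{ has empirical frequency at least }1/4\}$$
thus has probability at least $1/6$.

Fix $N$ large enough that $\langle u_N,x_0\rangle\le-1/8$ and $\mathcal E(u_N)<\mathcal E_*+c/768$. For large $m$, the set $I$ is disjoint from $[N]$. Put $\theta=c/8$. Let $u=u_N+\theta v/\|v\|^2$ on $\Omega$, and $u=u_N$ elsewhere.

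On $\Omega$, passing from $u_N$ to $u$ raises the prediction at $x_0$ by $\theta$ and changes no other prediction on the sample. So it lowers $\mathcal E_{\mathbf z}$ by at least $\theta/8$. It raises $\|u\|^2/(2S)$ by at most $\theta^2/(2c)=\theta/16$. By (2) and (B), along the subsequence,
$$\mathbb E\,\mathcal E_{\mathbf z}(\overline w)\le\mathcal E(u_N)-\frac16\cdot\frac{\theta}{16}+o(1)=\mathcal E(u_N)-\frac c{768}+o(1).$$
This contradicts (9). ∎

*Proof of Theorem 1, part 2, for $p>0$.* Suppose $0<p<1$, and take $\pi_j$ proportional to $j^{-1/p}$. The operator $\Sigma$ is a rank-one perturbation of $\frac23\operatorname{diag}(\pi)$. Hence $\nu_{j+1}\le\pi_j$, and the problem has capacity $p$. The sum in (8) includes all $j\ge m^p$, so it is at least a constant times $m^{p-2}$. Thus (8) holds unless $S=o(m^{2-p})$.

Suppose $p=1$ and $S/m$ is unbounded. Choose increasing sample sizes $m_l\ge2^l$, $l\ge1$, at which $S\ge2^lm_l$. Let $\pi$ consist of consecutive blocks, where block $l$ has $\lceil2^{-l}m_l\rceil$ equal entries with total $2^{-l}$. These entries are at most $1/m_l$, and their squares sum to at least $2^{-l}/(2m_l)$. So (8) holds.

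In both cases Proposition 1 applies. ∎

In finite dimension, Lemma 4 shows that the training error does not fall below $\mathcal E_*$ in the limit. A different construction is needed.

*Proof of Theorem 1, part 2, for $p=0$.* Suppose that $S/m^2$ is unbounded. For $j\ge1$, put $\pi_j=100^{-j}$, and choose $K_j\ge1$ with $\phi(K_j)\le\pi_j/100$. We define a distribution on $\mathbb R^2$ with atoms
$$A_j=(\gamma_j,h_j)\ \text{ of mass }\pi_j,\qquad B_j=(\gamma_j,-\tfrac12)\ \text{ of mass }\pi_j/m_j .$$
The remaining mass is placed at $A_0=(\gamma_0,0)$, where $\gamma_0=\frac12$.

The parameters are chosen recursively. Given $\gamma_{j-1}$ and a sample size $m_j>m_{j-1}$, with the corresponding $S$ and $Q$, set
$$R_j=\frac{\gamma_{j-1}\sqrt{\pi_jS}}{20},\qquad h_j=\frac{K_j}{R_j},\qquad\gamma_j=\min\Big\{\frac{\gamma_{j-1}}2,\frac1{4S}\Big\}.$$
Since $\sqrt S/m$ is unbounded and (B) holds, we can choose $m_j$ arbitrarily large with
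$$h_j\le\frac12,\qquad\frac{\pi_j}{m_jh_j}\ge j,\qquad\frac QS\le\frac{\pi_j}{100}.$$
We also take $m_j$ so large that, with probability at least $3/4$, a sample of size $m_j$ has the following two properties:

- the atom $A_j$ has frequency at least $\pi_j/2$;
- the atoms $A_l$ with $l>j$ have total frequency at most $\pi_j/50$.

This last requirement involves only the prescribed masses $\pi_l$.

Every atom has a positive first coordinate. Taking $w=(a,0)$ and letting $a\to\infty$ shows that $\mathcal E_*=0$.

Let $m=m_j$. The probability that the sample contains some $B_l$ with $l\ge j$ is at most $\sum_{l\ge j}\pi_l\le1/99$. So with probability at least $1/2$, the sample contains no such atom and has the two properties above. Fix such a sample, and let $u=(R_j/\gamma_{j-1},R_j)$.

On the atoms of index less than $j$ we have $\langle u,x\rangle\ge R_j/2\ge K_j$. On $A_j$ we have $\langle u,x\rangle\ge K_j$, and on the later $A_l$ we have $\langle u,x\rangle\ge0$. Hence $\mathcal E_{\mathbf z}(u)\le3\pi_j/100$. Also $\|u\|^2\le\pi_jS/200$.

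Let $v=\mathbb E_J\overline w$. By (2) and Jensen's inequality, $\mathcal E_{\mathbf z}(v)\le\pi_j/25$. It follows that $\phi(\langle v,A_j\rangle)\le2/25$, and so $\langle v,A_j\rangle\ge1/2$. Since $\gamma_j\|v\|\le\gamma_jS\le1/4$, the second coordinate of $v$ is at least $1/(4h_j)$. Therefore
$$\mathbb E_J\,\mathcal E(\overline w)\ge\mathcal E(v)\ge\frac{\pi_j}{m_j}\phi(\langle v,B_j\rangle)\ge\frac{\pi_j}{m_j}\Big(\frac1{8h_j}-\frac14\Big)\ge\frac j8-\frac14 .$$
This holds with probability at least $1/2$, so $\mathbb E\,\mathcal E(\overline w)\to\infty$ along $(m_j)$. ∎

*Proof of Theorem 1, part 3.* Suppose first that $S\le L$ along a subsequence, where $L\ge1$. Let $\rho$ be the point mass at $x=(2L)^{-1/2}$. Then $w_kx\le Sx^2\le1/2$ for all $k$. So $\mathcal E(\overline w)\ge1/2$, while $\mathcal E_*=0$.

Otherwise $S\to\infty$, and there is $\delta>0$ such that $Q\ge2\delta S$ along a subsequence. We work along this subsequence. Let $x$ be uniform on $\{1,-\epsilon\}$, where $\epsilon\le1/144$ will be chosen below. The risk is minimized at $w=1$, and
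$$\mathcal E(w)-\mathcal E_*\ge\tfrac\epsilon2(w-1)_+. \tag{10}$$
Condition on a sample in which both atoms have frequency at least $1/3$. This event has probability tending to one, and all estimates below are uniform over such samples.

Put $v_k=w_k-1$, $u_k=(v_k)_-$ and $a_k=\Pr(v_k\le0)$. Drawing $x=1$ adds $\eta_k\mathbf 1\{v_k\le0\}$ to $v_k$. Drawing $x=-\epsilon$ subtracts either $\epsilon\eta_k$ or nothing, and it subtracts $\epsilon\eta_k$ whenever $v_k>0$. Thus $v_1=-1$, $v_k\le1$, and
$$\tfrac13\eta_ka_k-\epsilon\eta_k\le\mathbb E[v_{k+1}-v_k]\le\eta_ka_k-\tfrac13\epsilon\eta_k. \tag{11}$$
Summing the left inequality gives $\sum_k\eta_ka_k\le6+3\epsilon S$.

We first show that the negative parts are small. From the update rule,
$$\mathbb E[u_{k+1}^2-u_k^2]\le-\tfrac13\mathbb E[u_k\min(u_k,\eta_k)]+2\epsilon\eta_k\mathbb Eu_k+\epsilon^2\eta_k .$$
Since $\eta_k\le1$, we have $u_k\min(u_k,\eta_k)\ge\eta_k(\sqrt\epsilon\,u_k-\epsilon\mathbf 1\{v_k\le0\})$. Using $2\epsilon\le\sqrt\epsilon/6$ and summing, we get for every $s\le t$
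$$\mathbb Eu_{s+1}^2+\frac{\sqrt\epsilon}6\sum_{k\le s}\eta_k\mathbb Eu_k\le2+2\epsilon^2S. \tag{12}$$

We next show that the positive parts are not small. Let $n$ be the last index with $\eta_n\ge\delta$. Since $Q\le\sum_{k\le n}\eta_k+\delta S$, we have $\sum_{k\le n}\eta_k\ge\delta S$. By (12), $\mathbb Eu_{n+1}=o(S)$. The right inequality in (11) then gives
$$\sum_{k\le n}\eta_ka_k\ge\tfrac13\epsilon\delta S-o(S).$$
The update rule also gives
$$\mathbb E[v_{k+1}^2-v_k^2]\ge\tfrac13\eta_k^2a_k-2\eta_k\mathbb Eu_k-2\epsilon\eta_k\mathbb E(v_k)_+ .$$
Sum this over $k\le n$, where $\eta_k\ge\delta$. Using $v_{n+1}^2-v_1^2\le u_{n+1}^2$ and (12), we obtain
$$2\epsilon\sum_{k\le n}\eta_k\mathbb E(v_k)_+\ge\Big(\frac{\epsilon\delta^2}9-24\epsilon^{3/2}-2\epsilon^2\Big)S-o(S).$$
Subtracting the negative parts by means of (12) yields
$$\mathbb E[\overline w-1]\ge\frac{\delta^2}{18}-12\sqrt\epsilon-\epsilon-12\epsilon^{3/2}-o(1).$$
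If $\epsilon$ is small enough in terms of $\delta$, the right-hand side has a positive limit. By (10), SGM is inconsistent. ∎

*Proof of Corollary 1.* Let $\hat w$ be the penalized minimizer. The optimality condition gives $\|\hat w\|\le S$. Strong convexity gives, for every $u$,
$$\|\hat w-u\|^2+2S\big(\mathcal E_{\mathbf z}(\hat w)-\mathcal E_{\mathbf z}(u)\big)\le\|u\|^2 .$$
This is (1) for a single step of size $S$, with every iterate replaced by $\hat w$ and $Q$ replaced by $0$. So (2) holds for $\hat w$, and Lemma 2 holds with $M=\mathbb E\|\hat w\|^2$. The proofs of parts 1 and 2 use no other property of the algorithm. ∎

## E Explicit Rates and Their Optimality

*Proof of Corollary 2.* We have $m^{r/\beta}\le S\le2m^{r/\beta}$ and $Q/S=m^{-1/2}$. The definition of $r$ is equivalent to
$$r/\beta+r(3-2p)=2-p,$$
and $\beta\le1$ implies $r\le1/2$. Hence every term in Theorem 2 is $\lesssim m^{-r}$. ∎

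*Proof of Theorem 3.* We use Assouad's method. Set
$$n=m^{1-2r}\ge1,\qquad k=\lfloor n^p\rfloor,\qquad h=k/n\le1,\qquad\varepsilon=m^{-r}/3 .$$
For $\tau\in\{\pm1\}^k$, let $\rho_\tau$ have $y=1$. For each $j\in[k]$, let it give mass $1/(4k)$ to $he_j$ and mass $(1+\varepsilon\tau_j)/(4n)$ to $-e_j$. The remaining mass, which is at least $1/4$, is placed at the origin.

The covariance has rank $k$, and its eigenvalues are at most $1/n$. For $p>0$ and $j\le k$ we have $1/n\le j^{-1/p}$. For $p=0$ we have $k=1$. So Assumption 2 holds.

Up to an additive constant, the risk is $\frac1{4k}\sum_jG_{\tau_j}(w^j)$, where
$$G_\pm(a)=(1-ha)_++h(1\pm\varepsilon)(1+a)_+ .$$
The function $G_\pm$ has slope $\pm h\varepsilon$ on $[-1,1/h]$. The minimum of $G_+$ is at $-1$, and that of $G_-$ is at $1/h$. Writing $H_\pm=G_\pm-\min G_\pm$, we get
$$H_\pm(0)\le\varepsilon,\qquad H_+(a)+H_-(a)\ge\varepsilon\ \text{ for all }a\in\mathbb R .$$
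The risk has a minimizer of squared norm at most $k/h^2\le2n^{2-p}$. Comparing with this minimizer and with $w=0$ gives
$$\mathcal D(\lambda)\le\min\{m^{-r},\lambda n^{2-p}\}\le m^{-r(1-\beta)}n^{(2-p)\beta}\lambda^\beta=\lambda^\beta,$$
where the equality follows from the definition of $r$. So Assumption 3 holds.

Suppose that $\tau$ and $\tau'$ differ only in coordinate $j$. Then
$$\chi^2(\rho_\tau\,\|\,\rho_{\tau'})\le\Big(\frac\varepsilon{2n}\Big)^2(6n+4)\le\frac1{3m}.$$
The relative entropy between the laws of the two samples is thus at most $1/3$. By Pinsker's inequality, their total variation distance is at most $1/2$. Consequently,
$$\mathbb E_\tau H_{\tau_j}(\hat w^j)+\mathbb E_{\tau'}H_{\tau'_j}(\hat w^j)\ge\varepsilon/2 .$$
Averaging over $\tau$ and summing over $j$ shows that the mean excess risk is at least
$$\frac1{4k}\cdot k\cdot\frac\varepsilon4=\frac{m^{-r}}{48}.$$
Some $\rho_\tau$ therefore attains this bound. ∎
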